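\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\ca}{{\cal A}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{The Law of the Increments Determines\\ a Rooted Measured Real Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Sample independent points from a probability measure on a fixed rooted real tree, and let the {\it increment} $X_n$ be the length that the $n$-th point adds to the subtree spanned by the root and the earlier points. We prove that the law of the increments determines the measure and the rooted tree it spans. The tree is only assumed to be complete and separable. This is the rooted form of a conjecture of Greven, Pfaffelhuber and Winter. We deduce their conjecture, in which there is no root, for two classes of trees, one of which contains almost every Brownian continuum random tree; we do not settle it in general. When the tree is itself random, the increments need not determine its law, but they do so jointly with the heights of the sampled points.
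\end{abstract}

\section{Introduction}

A partition of $[n]=\{1,\ldots,n\}$ can be drawn as a star, with one edge of unit length for each block and the elements of the block at its tip. The element $i$ opens a new block exactly when it enlarges the subtree spanned by the center and $1,\ldots,i-1$. Nacu~\cite{N} called the indicators of these events the increments of the partition, and showed that a partially exchangeable law can be recovered from the law of its increments. We study the same question when the star is replaced by an arbitrary real tree.

A {\it real tree} is a metric space $(T,d)$ in which any two points $x,y$ are joined by a unique arc $[x,y]$, and this arc is isometric to an interval. We call such arcs, including single points, {\it segments}.

\begin{Definition}
A {\bf measured tree} is a complete separable real tree $T$ with a Borel probability measure $\mu$. It is {\bf rooted} if a point $\rho\in T$ is distinguished. Two (rooted) measured trees are {\bf equivalent} if there is an isometry between the closed subtrees spanned by their supports (and roots) which preserves the measure (and the root).
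\end{Definition}

\begin{Definition}
Let $\xi_1,\xi_2,\ldots$ be independent points with law $\mu$ in a rooted measured tree. Its {\bf increments} are $X_1=d(\rho,\xi_1)$ and
$$X_n=d\Big(\xi_n,\ \bigcup_{i<n}[\rho,\xi_i]\Big),\qquad n\ge2.$$
\end{Definition}

As in the line-breaking constructions of Aldous~\cite{A1}, the spanned subtree grows by one segment at each step. The increments record the lengths of the segments and forget where they are attached. Gromov's reconstruction theorem~\cite{G} recovers a metric measure space from the law of the entire matrix of distances between sampled points. For a rooted tree, one number per point is enough:

\begin{Theorem}\label{main}
Two rooted measured trees whose increments $(X_1,X_2,\ldots)$ have the same law are equivalent.
\end{Theorem}

There is no compactness, moment or genericity assumption. Branch points may be dense and of infinite degree, and the measure may have atoms or charge segments.

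Without a root, one samples $\xi_0,\xi_1,\ldots$ and observes the lengths $L_n$ of the subtrees spanned by $\xi_0,\ldots,\xi_n$. Greven, Pfaffelhuber and Winter~\cite[Theorem 4]{GPW} proved that the law of $(L_n)$ determines an ultrametric measure space among such spaces. They conjectured~\cite[Remark 3.3]{GPW} that the same holds for all measured trees. Evans and Lanoue~\cite{EL} studied finite trees whose leaves are sampled without replacement. They proved uniqueness within several families, including ultrametric trees, trees with edge lengths in general position, and caterpillars with equal edge lengths.

Theorem~\ref{main} is the rooted form of the conjecture. As an application we obtain two cases of the original form. In both, the tree is singled out among {\it all} measured trees.

\begin{Theorem}\label{unrooted}
Let $(T,\mu)$ be a measured tree that satisfies one of the following conditions:
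\begin{itemize}
\item[(a)] $\mu$ has an atom whose mass differs from that of every other atom.
\item[(b)] $T$ is compact, $\mu$ has full support and charges no segment, and for some $c\in T$ the components of $T\setminus\{c\}$ have masses
$$1/2>m_1>m_2>m_3\ge m_4\ge\ldots$$
\end{itemize}
Then every measured tree with the same law of $(L_1,L_2,\ldots)$ is equivalent to $(T,\mu)$.
\end{Theorem}

Almost every realization of the Brownian continuum random tree satisfies (b). It is compact, and its measure is diffuse, fully supported and carried by the leaves~\cite{A1}. Its centroid splits it into three parts whose masses are less than $1/2$ and have a density on the simplex~\cite{A2}. We do not prove the unrooted conjecture in general, nor do we answer the question of~\cite{EL} for all finite trees.

The trees in Theorems~\ref{main} and~\ref{unrooted} are fixed. Theorem~\ref{main} is false for random trees, as an example in Section~\ref{sec:random} shows. One more number per point repairs this, even for finite samples. Let $g(x,y)$ be the length of $[\rho,x]\cap[\rho,y]$. The matrix $g_{ij}=g(\xi_i,\xi_j)$ encodes the rooted tree spanned by the sample, and it satisfies
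\begin{equation}\label{treematrix}
g_{ij}=g_{ji}\ge0,\qquad g_{ij}\ge\min(g_{ik},g_{kj})\quad\mbox{for all }i,j,k.
\end{equation}
The heights of the points are $g_{ii}$, and $X_i=g_{ii}-\max_{j<i}g_{ij}$, where an empty maximum is $0$.

\begin{Theorem}\label{random}
Among exchangeable random $n\times n$ matrices satisfying~(\ref{treematrix}), the law of $(g_{ii},X_i)_{i\le n}$ determines the law of the matrix.
\end{Theorem}

For a partition, $g_{ij}$ is the indicator that $i$ and $j$ share a block. The heights are then constant, and we recover the exchangeable case of the theorem in~\cite{N}. \\

The proof of Theorem~\ref{main} starts from a device known for finite rooted trees: find an invariant which is a product over the branches at the root, factor it, remove the first edge of each branch, and repeat. See Gordon and McMahon~\cite{GM} and Hasebe and Tsujie~\cite{HT}. In a real tree the product may be infinite, a branch need not have a first edge, and the recursion does not end. Our main tool is a cutting operation on laws of increments, which removes a subtree of prescribed mass. It separates the factors without any irreducibility argument. It also lets us pass in one step from the root to the point where the mass is halved.

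\section{Proof of Theorem~\ref{main}}

In this section the measure $\mu$ may have any total mass $M\le1$. Let $F_n^\mu$ be the image of $\mu^{\otimes n}$ under $(X_1,\ldots,X_n)$, and let $F_0^\mu=1$. We call $F^\mu=(F_n^\mu)_{n\ge0}$ the {\it series} of the rooted tree. For a Borel set $U\subset T$ we write $F^U$ for the series of the restriction of $\mu$ to $U$. Primes always refer to a second tree.

Let $\ca$ be the space of sequences $F=(F_n)_{n\ge0}$, where $F_n$ is a finite signed measure on $[0,\infty)^n$. We call the number $F_0$ the constant term. Give $\ca$ the shuffle product: $(FG)_n$ is the sum, over all $J\subset[n]$, of the product measure with $F_{|J|}$ on the coordinates in $J$ and $G_{n-|J|}$ on the others, each taken in increasing order. This makes $\ca$ a commutative algebra with unit $1=(1,0,0,\ldots)$. Unless stated otherwise, limits are taken in total variation for each $n$.

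A {\it branch} is a component of $T\setminus\{\rho\}$ with positive mass. Points in one branch have no effect on the increments of points outside it. Hence, for any branch $C$,
\begin{equation}\label{product}
F^T=F^C\,F^{T\setminus C}.
\end{equation}

The next fact is classical for finite alphabets; see~\cite{R}.

\begin{Lemma}\label{domain}
The algebra $\ca$ has no zero divisors.
\end{Lemma}

\begin{proof}
Let $F_p$ and $G_q$ be the first nonzero terms of $F$ and $G$. Each is nonzero on some Borel rectangle. So we can partition $[0,\infty)$ into finitely many Borel sets, regarded as the letters of an ordered alphabet, in such a way that $F_p$ and $G_q$ induce nonzero functions on words. Let $u$ and $v$ be the largest words, in dictionary order, on which these functions are nonzero. Let $w$ be the largest interleaving of $u$ and $v$. In an interleaving with fixed positions, replacing $u$ or $v$ by a smaller word makes the result smaller. Thus the value of $(FG)_{p+q}$ at $w$ is a positive integer multiple of $F_p(u)G_q(v)$.
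\end{proof}

For $v\ne\rho$ let
$$T_v=\{x:v\in[\rho,x]\},\qquad m(v)=\mu(T_v).$$
Let $\lambda$ be the length measure. It is $\sigma$-finite, it is carried by a countable union of segments, and $\lambda[x,y]=d(x,y)$. For $\eta>0$ the set $\{m\ge\eta\}$ has finite length. Indeed, it lies within some distance $R$ of the root, and the integral of $m\,d\lambda$ over the ball of radius $R$ about the root is at most $R$. For a Borel set $E\subset(0,1]$ bounded away from $0$, define the {\it cut}
\begin{equation}\label{cut}
D_EF^T=\int_{\{m(v)\in E\}}F^{T\setminus T_v}\,\lambda(dv).
\end{equation}

A {\it mixture} is an integral of series of rooted trees against a finite measure. We define its cut by integrating~(\ref{cut}). All our mixtures come from one tree by moving the root, contracting a segment or restricting the measure, so measurability is not an issue. In each case the cut has a finite constant term. It is therefore again a mixture, and it can be cut again.

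\begin{Lemma}\label{cutlemma}
If two mixtures are equal as elements of $\ca$, then so are their cuts.
\end{Lemma}

\begin{proof}
The segment added by the point $x_{j+1}$ consists of those $v$ for which $T_v$ contains $x_{j+1}$ and none of $x_1,\ldots,x_j$. Measuring this segment from the end $x_{j+1}$, we get
$$\min(X_{j+1},R)=\int\one\{x_{j+1}\in T_v,\ d(v,x_{j+1})\le R\}\prod_{i\le j}\one\{x_i\notin T_v\}\,\lambda(dv).$$
Let $w_R(v)=\mu\{x\in T_v:d(v,x)\le R\}$, so that $\int w_R\,d\lambda\le R$. For a Borel set $A\subset[0,\infty)^n$ and integers $k,l\ge0$, Fubini's theorem gives
\begin{multline*}
\int\one_A(X_1,\ldots,X_n)\min(X_{n+k+1},R)\,dF^T_{n+k+1+l}\\
=\int (M-m(v))^kM^l\,F_n^{T\setminus T_v}(A)\,w_R(v)\,\lambda(dv).
\end{multline*}
Integrate this over the mixture. The left side depends only on the element of $\ca$. The right side gives all the moments of a finite measure on $[0,1]^2$, in the variables $(M-m,M)$. This measure is therefore determined, and so is the integral of $\one_E(m)/m$ against it. As $R\to\infty$ we have $w_R\uparrow m$, and the integral increases to the value of the cut on $A$.
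\end{proof}

We can now split a tree at its root.

\begin{Lemma}\label{split}
If $F^\mu=F^{\mu'}$, then $\mu\{\rho\}=\mu'\{\rho'\}$, and there is a bijection $C\mapsto C'$ between the branches of the two trees with $F^C=F^{C'}$.
\end{Lemma}

\begin{proof}
The measure $F_1$ gives the total mass and the mass of the root. If these are equal there are no branches, so suppose they are not. If $x$ lies in a branch $C$ and $v\to\rho$ along $[\rho,x]$, then $T_v\uparrow C$. Hence the largest mass $b$ of a branch is the essential supremum of $m$ under $\lambda$. By Lemma~\ref{cutlemma}, applied to constant terms, $b$ is the same for both trees.

Let $B_1,\ldots,B_k$ be the series of the branches of mass $b$, and let $H$ be the series of the rest of $T$. Take $r\in(b/2,b)$ larger than all the branch masses less than $b$ in either tree, and let $D=D_{(r,1]}$. Only branches of mass $b$ can be cut by $D$. Each can be cut only once, since what remains of it has mass less than $b-r<r$. Therefore, as polynomials in $s$,
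\begin{equation}\label{poly}
\sum_{j\ge0}\frac{s^j}{j!}D^jF^\mu=H\prod_{i=1}^k(B_i+s\,DB_i).
\end{equation}
By Lemma~\ref{cutlemma}, the left side is the same for both trees.

Let $\ell_i(r)$ be the constant term of $DB_i$. The sum $\ell(r)=\sum_i\ell_i(r)$ is positive. It is the constant term of $DF^\mu$, so it is the same for both trees. The $n$-th term of $DB_i$ has mass at most $\ell_i(r)(b-r)^n$. Replace $s$ by $s/\ell(r)$ in~(\ref{poly}), and let $r\uparrow b$ along a sequence on which all the ratios $\ell_i/\ell$ and $\ell'_j/\ell$ converge. We obtain
$$H\prod_i(B_i+sw_i)=H'\prod_j(B'_j+sw'_j)$$
for some probability vectors $w$ and $w'$.

Choose $i$ with $w_i>0$ and substitute $s=-B_i/w_i$. By Lemma~\ref{domain}, $B'_j=(w'_j/w_i)B_i$ for some $j$. Both series have constant term $1$, so $B'_j=B_i$. Match these two branches and remove their mass. By~(\ref{product}) and Lemma~\ref{domain}, the remaining measures again have equal series, and we can repeat the argument. Each step removes a heaviest remaining branch from each tree, so every branch is matched after finitely many steps.
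\end{proof}

Next suppose that $\mu$ is carried by a single branch, of mass $M$. Two subtrees $T_v$ of mass greater than $M/2$ must be nested. So the points with $m(v)>M/2$ form an arc issuing from $\rho$, of finite positive length $h$. Since $T$ is complete, the closure of this arc is a segment. We call it the {\it spine}.

Let $\pi(x)\in[0,h]$ be the length of the intersection of $[\rho,x]$ with the spine, and let $\nu$ be the image of $\mu$ under $\pi$. The {\it fiber} $\pi^{-1}(t)$ is a closed subtree, which we root at the point of the spine at height $t$. Let $A^t$ be its series. By the definition of the spine, every branch of a fiber has mass at most $M/2$.

\begin{Lemma}\label{spine}
If $\mu$ is carried by a single branch, then $F^\mu$ determines $h$, $\nu$ and all the series $A^t$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{cutlemma} we know
\begin{equation}\label{spinecut}
\int_0^h\one_E(\nu[t,h])\,F^{\{\pi<t\}}\,dt
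\end{equation}
for every Borel set $E\subset(M/2,1]$. The constant terms give $h$, and also the distribution of the function $t\mapsto\nu[t,h]$ under Lebesgue measure. This function is nonincreasing and left-continuous, so it is determined, and so is $\nu$.

The sets $\{\pi<t\}$ are nested. Hence each term of $F^{\{\pi<t\}}$ is a Lipschitz function of $\nu[t,h]$, and~(\ref{spinecut}) determines it for almost every $t$. By left-continuity we know $F^{\{\pi<t\}}$ for all $t$. We also know $F^{\{\pi\le t\}}$, as a right limit if $t<h$, and as $F^\mu$ if $t=h$.

If $\nu\{t\}=0$, then $A^t=1$. The complement of the spine has countably many components, and $\pi$ is constant on each. Consequently, $\mu$-almost every $x$ for which $\pi(x)$ is not an atom of $\nu$ lies on the spine. For any points $x_1,\ldots,x_n$ we have
\begin{equation}\label{fiber}
X_j=\Big(\pi(x_j)-\max_{i<j}\pi(x_i)\Big)^++\tilde X_j,
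\end{equation}
where $\tilde X_j$ is the increment of $x_j$ in its own fiber, relative to the earlier points of that fiber.

Suppose by induction that $A^s_j$ is known for all $s$ and all $j<n$, and let $t$ be an atom of $\nu$. The known measure $F_n^{\{\pi\le t\}}-F_n^{\{\pi<t\}}$ comes from the $n$-tuples with $\max_i\pi(x_i)=t$. If such a tuple does not lie entirely in the fiber over $t$, it has fewer than $n$ points in every fiber. By~(\ref{fiber}), the contribution of these tuples is determined by $\nu$ and the measures $A^s_j$ with $j<n$. The remaining contribution is $A^t_n$, translated by $t$ in the first coordinate. Hence $A^t_n$ is determined.
\end{proof}

We now prove the theorem. Let $P_n^\mu$ be the image of $\mu^{\otimes n}$ under the map to the matrix $(g(x_i,x_j))_{i,j\le n}$. We show by induction on $n$ that $F^\mu=F^{\mu'}$ implies $P_n^\mu=P_n^{\mu'}$. For $n=1$ we have $P_1=F_1$. For $n\ge2$ let
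$$\kappa=\sup\ M^{-n}\,\|P_n^\mu-P_n^{\mu'}\|\le2,$$
where $\|\cdot\|$ is the total variation norm. The supremum is over all pairs of rooted trees with equal series and total mass $M\in(0,1]$.

Take such a pair. Match the branches by Lemma~\ref{split}, their spines and fibers by Lemma~\ref{spine}, and the branches of these fibers by Lemma~\ref{split} again. Call these last branches {\it pieces}. We obtain a root-preserving isometry between the unions of the spines, which preserves the restrictions of the measures to them. We also obtain a bijection between the pieces. Matched pieces are attached at corresponding points and have equal series, and their masses $M_i$ are at most $M/2$.

If $x$ and $y$ lie in one piece, attached at height $t$, then $g(x,y)$ is $t$ plus the corresponding quantity in that piece. Otherwise $g(x,y)$ depends only on the projections of $x$ and $y$ to the union of the spines. By the induction hypothesis, the $n$-tuples that do not lie in a single piece contribute equally to $P_n^\mu$ and $P_n^{\mu'}$. Therefore
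$$\|P_n^\mu-P_n^{\mu'}\|\le\kappa\sum_iM_i^n\le\kappa\,2^{1-n}M^n.$$
Thus $\kappa\le2^{1-n}\kappa$, so $\kappa=0$ and the induction is complete.

The last step is the usual proof of the reconstruction theorem. Let $\mu$ and $\mu'$ be probability measures with equal series. We can couple the infinite samples so that $g(\xi_i,\xi_j)=g(\xi'_i,\xi'_j)$ for all $i,j$. The map $\rho\mapsto\rho'$, $\xi_i\mapsto\xi'_i$ then extends to an isometry between the closed spanned subtrees. Almost surely the samples are dense in the supports, and their empirical measures converge weakly to $\mu$ and $\mu'$. So this isometry is an equivalence. \qed

\section{Trees without a Root}

We now prove Theorem~\ref{unrooted}. Write $F^{\mu,x}$ for the series of the tree rooted at $x$. The differences $X_n=L_n-L_{n-1}$ are the increments of the tree rooted at $\xi_0$. So the law of $(L_n)$ is described by the mixture
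$$G^\mu=\int F^{\mu,x}\,\mu(dx).$$
As before, $G^U$ refers to the restriction of $\mu$ to $U$; its constant term is $\mu(U)$. Suppose that $G^\mu=G^{\mu'}$. We may assume that $T'$ is the closed subtree spanned by the support of $\mu'$.

\begin{proof}[Proof under condition (a)]
For $k\ge1$ and a Borel set $A$,
$$P\big(L_k=0,\ (X_{k+1},\ldots,X_{k+n})\in A\big)=\sum_x\mu\{x\}^{k+1}F_n^{\mu,x}(A).$$
A finite measure on $[0,1]$ is determined by its moments. So for every $p>0$, the sum of $F^{\mu,x}$ over the atoms of mass $p$ is the same for both trees. Its constant term is the number of these atoms. Choose $p$ for which this number is $1$, and apply Theorem~\ref{main}.
\end{proof}

Under (b), the idea is to cut off almost all of a component at $c$. The small remainder acts as an atom at $c$, and two such remainders supply a root.

\begin{proof}[Proof under condition (b)]
{\it Step 1: the second tree has the same structure at its centroid.} Since $P(X_2=0)=0$, the measure $\mu'$ charges no segment. Since $T$ is compact, for each $\epsilon>0$ the number of increments exceeding $\epsilon$ is bounded by a constant. Hence the support of $\mu'$ contains a finite sequence with all increments larger than $\epsilon$ which cannot be extended. Then $T'$ lies within $\epsilon$ of the span of this sequence. So $T'$ is compact.

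Let $c'$ minimize $\int d(\cdot,y)\,\mu'(dy)$. The components of $T'\setminus\{c'\}$ then have masses $1/2\ge m'_1\ge m'_2\ge\ldots$ Denote the components in the two trees by $C_i$ and $C'_i$. From now on $T_v$, $m(v)$ and $F^U$ refer to the roots $c$ and $c'$.

For $\lambda$-almost every $v$, the set $T\setminus\{v\}$ has two components, which we call its {\it sides}. We have
$$D_EG^\mu=\int\sum_W\one_E(\mu(W))\,G^{T\setminus W}\,\lambda(dv),$$
where $W$ runs over the sides of $v$. This is finite, because for any root $\int m\,d\lambda$ is at most the diameter of $T$. Give the set of sides the measure induced by $\lambda$, and let $\Lambda$ be its image under $W\mapsto\mu(W)$, restricted to $(0,1)$. By Lemma~\ref{cutlemma}, applied to constant terms, $\Lambda$ is the same for both trees.

Similarly, consider ordered pairs of disjoint sides $W_1,W_2$, and map each pair to $(\mu(W_1),\mu(W_2),1-\mu(W_1)-\mu(W_2))$. Let $N$ be the image measure, restricted to triples with positive entries. It is locally finite and symmetric in the first two entries.

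Two successive cuts determine the measure $O$ of the positive triples formed by the first mass removed, the second mass removed and the mass left. The second side is either disjoint from the first or contains it. In the latter case its opposite side is disjoint from the first. Writing measures as functions, this says
$$O(\alpha,\beta,\gamma)=N(\alpha,\beta,\gamma)+N(\alpha,\gamma,\beta).$$
It follows that
$$2N(\alpha,\beta,\gamma)=O(\alpha,\beta,\gamma)+O(\beta,\alpha,\gamma)-O(\gamma,\alpha,\beta),$$
so $N$ is the same for both trees as well.

The essential supremum of the mass under $\Lambda$, restricted to $(0,1/2]$, is the largest mass of a component. Thus $m'_1=m_1<1/2$, and in both trees the sides of mass less than $1/2$ are those that do not contain the root. Now restrict $N$ to $\{r<\alpha<1/2,\ \beta<1/2\}$. As $r\uparrow m_1$, the first side fills up a heaviest component. So the essential supremum of $\beta$ tends to the second largest mass of a component, counted with multiplicity. Thus $m'_2=m_2$.

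Since $\mu$ has full support, $m(v)<\mu(C_i)$ for all $v\in C_i$. So $\Lambda$ has no atom at $m_1$, and for $r$ near $m_1$ the above restriction of $N$ does not charge $\{\beta=m_2\}$. If a point $v$ in a component $C$ had $m(v)=\mu(C)$, so would every point between $v$ and the root. Hence in both trees, for each component $C$ of mass $m_1$ or $m_2$,
\begin{equation}\label{nostem}
\mu(C\setminus T_v)>0\quad\mbox{for all }v\in C.
\end{equation}
For such a component, the arcs $\{v\in C:m(v)>r\}$ shrink to the root as $r\uparrow\mu(C)$. The corresponding sets $C\setminus T_v$ shrink uniformly to the root, because their closures are nested compact sets whose intersection is the root.

\medskip
{\it Step 2: cutting $C_1$.} Let $Z=T\setminus C_1$. For $r$ near $m_1$, the series $D_{(r,1/2)}G^\mu/\Lambda(r,1/2)$ is the average of $G^{Z\cup(C_1\setminus T_v)}$ over the arc $\{m(v)>r\}$. As $r\uparrow m_1$ it tends to $G^Z$.

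Subtract this limit and divide by the average of $\mu(C_1\setminus T_v)$, which is positive and determined by $\Lambda$. As $r\uparrow m_1$, the tuples with two or more points in $C_1\setminus T_v$ make a vanishing contribution. The increments are continuous functions of the points. So in each degree we get a weak limit, the same for both trees. It is the sum, over all positions $j$, of the measure of the increments when $x_j=c$ and the other points are drawn from $\mu|_Z$.

Restrict this limit to $\{X_2=0\}$. Since $\mu$ charges no segment, only $j=2$ contributes, and the restriction says that $c\in[x_0,x_1]$. Now delete the zero coordinate. We conclude that $\Gamma^Z_n$ is the same for both trees for every $n\ge1$. Here $\Gamma^U_n$ denotes the measure of the $n$ increments of $x_0,\ldots,x_n$, drawn from $\mu|_U$ and restricted to $c\in[x_0,x_1]$.

\medskip
{\it Step 3: cutting $C_2$.} The increments after the first are those of the rooted tree obtained by contracting $[x_0,x_1]$ to a point. So $(\Gamma^Z_{n+1}(A\times\cdot))_{n\ge0}$ is a mixture for each Borel set $A$. By Lemma~\ref{cutlemma},
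\begin{equation}\label{gammacut}
\int_{\{v\in Z:\ m(v)>r\}}\Gamma^{Z\setminus T_v}\,\lambda(dv)
\end{equation}
is the same for both trees, and so is the result of cutting it once more. For $r<m_2$ close to $m_2$, this second cut vanishes for $T$. By~(\ref{nostem}), it would not vanish for $T'$ if $m'_3=m_2$. Thus $m'_3<m_2$, and for $r$ near $m_2$ the integral~(\ref{gammacut}) runs over an arc of the second component in both trees.

For $r_1$ near $m_1$, the measure $N$ on $\{r_1<\alpha<1/2,\ r<\beta<1/2\}$ is the product of $\Lambda$ and the image under $m$ of the length measure on this arc. So the length of the arc, and the average of $\mu(C_2\setminus T_v)$ over it, are the same for both trees.

Let $Y=Z\setminus C_2$. We treat~(\ref{gammacut}) as in Step 2: normalize it, subtract its limit $\Gamma^Y$, divide by the average of $\mu(C_2\setminus T_v)$, and let $r\uparrow m_2$. In the weak limit, one point has moved to $c$ through $C_2$, and the others are drawn from $\mu|_Y$. If this point is $x_0$ or $x_1$, the condition $c\in[x_0,x_1]$ holds automatically, and the contribution in degree $n$ is $F_n^Y$. If it is a later point, its increment is zero. Restricting to $(0,\infty)^n$, we are left with $2F_n^Y$. Hence $F^Y=F^{Y'}$. By Theorem~\ref{main}, after normalizing the measures, $Y$ and $Y'$ are equivalent as trees rooted at $c$ and $c'$.

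\medskip
{\it Step 4: recovering $C_2$.} When $c\in[x_0,x_1]$, the unrooted increments are the increments rooted at $c$, with the first two added together. At least one of $x_0,x_1$ lies in $Y$, so a tuple contributing to $\Gamma^Z_n$ has at most $n$ points in $C_2$. The contribution of the tuples with fewer than $n$ such points is determined by the rooted tree $Y$ and the measures $F_j^{C_2}$, $j<n$. The other tuples contribute twice the convolution of $F_n^{C_2}$ with $F_1^Y$ in the first coordinate. Since $\mu(Y)=1-m_1-m_2>0$, this convolution can be undone by Laplace transforms. By induction, $F^{C_2}=F^{C'_2}$, and so $F^Z=F^{Z'}$.

\medskip
{\it Step 5: recovering $C_1$.} For $a\in[0,\infty)^n$ let
$$f_a^U(t)=\sum_{k\ge0}\frac{t^k}{k!}\,F^U_{k+n}\{X_{k+1}>a_1,\ldots,X_{k+n}>a_n\}.$$
For $n=0$ this is $e^{t\mu(U)}$. By~(\ref{product}),
\begin{equation}\label{fproduct}
f_a^T=\sum_{J\subset[n]}f^{C_1}_{a|_J}\,f^Z_{a|_{[n]\setminus J}}.
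\end{equation}
The span of $k\ge1$ sampled points contains $c$ with probability at least $1-m_1^{k-1}$. When it does, the later increments are the same with or without the root. Since $G^\mu=G^{\mu'}$, it follows that
\begin{equation}\label{growth}
|f_a^T(t)-f_a^{T'}(t)|\le(2/m_1)\,e^{m_1t},\qquad t\ge0.
\end{equation}

We show by induction on $n$ that $\delta_a=f_a^{C_1}-f_a^{C'_1}$ vanishes. This is clear for $n=0$. By~(\ref{fproduct}) and the induction hypothesis, the difference in~(\ref{growth}) is $\delta_a(t)e^{(1-m_1)t}$. As $m_1<1/2$, we get $\delta_a(t)\to0$ when $t\to+\infty$.

Let $z_1,\ldots,z_n$ be the last $n$ points in the definition of $f_a^{C_1}$. The event in that definition requires that their own increments exceed $a_1,\ldots,a_n$, and that the first $k$ points lie in
$$V(z)=\{x\in C_1:\ d(z_j,[c,x])>a_j\mbox{ for all }j\}.$$
So $f_a^{C_1}(t)$ is an integral of $e^{t\mu(V(z))}$ against a finite measure. Hence $\delta_a$ is an entire function of exponential type, bounded on the closed left half-plane. It is also bounded on the positive real axis. By the Phragm\'en--Lindel\"of theorem in the two right quadrants, it is bounded everywhere. So it is constant, and the constant is $0$.

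Taking $t=0$, we see that $F_n^{C_1}$ and $F_n^{C'_1}$ agree on all the sets $\prod_j(a_j,\infty)$. Both are carried by $(0,\infty)^n$, so they are equal. Thus $F^T=F^{T'}$, and Theorem~\ref{main} applies.
\end{proof}

\section{Random Trees}\label{sec:random}

Consider a rooted tree shaped like the letter Y, of total length $8$, with mass $1/2$ at each of its two upper tips. Denote it by $T(p,q)$ if the two upper edges have lengths $p$ and $q$. Its nonzero increments are $8-b$ and $b$, where $b$ is uniform on $\{p,q\}$. They are separated by an independent geometric time. So a fair choice between $T(1,2)$ and $T(3,4)$ has the same law of increments as a fair choice between $T(1,3)$ and $T(2,4)$. Hence Theorem~\ref{main} does not extend to random trees, and any proof of it needs a nonlinear step, such as the factorization in Lemma~\ref{split}.

When the heights are observed, a linear argument is available. It combines the triangular system of~\cite{N} with the use of an extremal ordering of the points, as in the treatment of fixed ultrametric trees in~\cite{EL}.

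\begin{proof}[Proof of Theorem~\ref{random}]
For a matrix $g$ satisfying~(\ref{treematrix}), let $a_j=\max_{i<j}g_{ij}$, and define the word
$$w(g)=(a_2,\ldots,a_n,g_{11},\ldots,g_{nn}).$$
Observing $(g_{ii},X_i)_{i\le n}$ is the same as observing $w(g)$. Call two matrices {\it similar} if they differ by a relabeling of $[n]$. For a similarity class $S$, let $w(S)$ be the largest word of a matrix in $S$, in dictionary order.

We claim that $w(S)$ determines $S$. Let $g\in S$ have the word $w(S)$. For $i<j$ put $b_{ij}=\min(a_{i+1},\ldots,a_j)$; it is enough to show that $g_{ij}=b_{ij}$. If $2\le l\le j$, exchanging the labels $l$ and $j$ keeps $a_2,\ldots,a_{l-1}$ and replaces $a_l$ by $\max_{i<l}g_{ij}$. By maximality, $g_{ij}\le a_l$ whenever $i<l\le j$. That is, $g_{ij}\le b_{ij}$.

For the reverse inequality we use induction on $j$. Choose $p<j$ with $g_{pj}=a_j$, and note that $a_j\ge b_{ij}$. If $p=i$ we are done. If $p>i$, then $g_{ip}=b_{ip}\ge b_{ij}$. If $p<i$, then $g_{pi}=b_{pi}\ge b_{pj}\ge g_{pj}\ge b_{ij}$. In both cases~(\ref{treematrix}) gives $g_{ij}\ge b_{ij}$, which proves the claim.

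Suppose now that the entries of the random matrix lie in a fixed finite set. By exchangeability, its law is a mixture of the uniform laws on the classes $S$, with weights $p(S)$. Therefore
$$P\big(w(g)=w(S)\big)=\sum_{S'}r(S;S')\,p(S'),$$
where $r(S;S')$ is the fraction of the matrices in $S'$ whose word is $w(S)$. We have $r(S;S)>0$, and $r(S;S')=0$ if $w(S)>w(S')$. By the claim, the words $w(S)$ are distinct. So the system is triangular, and it determines $p$.

In general, apply $\phi_k(t)=\min(k,\lfloor kt\rfloor/k)$ to every entry. This map is nondecreasing, so it preserves~(\ref{treematrix}), and $w(\phi_k(g))=\phi_k(w(g))$. Hence the law of $\phi_k(g)$ is determined for every $k$. Let $k\to\infty$.
\end{proof}

If $d$ is an exchangeable random ultrametric on $[n]$, then $g_{ij}=e^{-d(i,j)}$ satisfies~(\ref{treematrix}) and has a constant diagonal. So the law of $d$ is determined by the joint law of the distances $d_j=\min_{i<j}d(i,j)$. The tree spanned by the first $j$ points has length
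$$\frac12\Big(\sum_{i=2}^jd_i+\max_{2\le i\le j}d_i\Big),$$
and these lengths determine $d_2,\ldots,d_n$ one after another. Hence the law of an exchangeable coalescent tree of finite height is determined by the joint law of its total branch lengths as the sample grows.

\end{document}
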